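# Decision Aggregation under Quantal Response: A Short Proof via the Logarithmic Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Xia and Kong (2026) study how to combine the binary decisions of $n$ experts who observe conditionally i.i.d. signals and follow a logit quantal response. Their main theorem says that majority voting minimizes worst-case regret up to a rationality threshold $g(n)$, and that a boundedly rational group can beat a perfectly rational one. Their proof rests on a geometric reduction of every signal structure to one with three signals. We give a short, self-contained proof of the whole theorem, with the same threshold and without this reduction. The logit rule can be written in terms of a logarithmic mean, which is concave. One application of Jensen's inequality then gives the required bound for every signal structure. The advantage of bounded rationality follows from a single likelihood-ratio estimate that covers all $n\ge2$.

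## 1 Introduction

You must decide whether to replace a machine that is faulty with probability $1/4$. Three inspectors test it independently. The test always flags a faulty machine, but it also flags a sound one half the time. Even after a flag, the chance of a fault is only $2/5$. Perfectly rational inspectors therefore always say "keep it," and you learn nothing from them.

Now suppose that an inspector says "replace it" one time in ten after a flag, and almost never otherwise. Each inspector has become less accurate. Yet the reports now carry information, and their majority is right more often than any rule based on the rational inspectors' reports.

This signal structure comes from Huang, Xia and Kong (2026), henceforth HXK. They also ask what to do when the signal structure is unknown. They show that if the experts are noisy enough, majority voting has the smallest worst-case regret.

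The difficulty is that there are infinitely many possible signals. HXK place the signals on a curve in $\mathbb R^3$ and prove that no four of its points are coplanar. They then merge signals until three remain, and optimize over the resulting family. Can one control an arbitrary signal structure directly? We show that Jensen's inequality does so.

### 1.1 Summary of Results

We reprove Theorem 3.1 of HXK in full.

- **Optimal Robust Aggregator.** Majority voting is minimax optimal for every $\lambda\le g(n)$, including the endpoint. The new step is the proof of Lemma A.1, which bounds the prior odds by the experts' reporting probabilities. It replaces the determinant calculation, the signal-merging argument and the optimization over three-signal structures.
- **Bounded Rationality Advantage.** One signal structure and one rationality level work for all $n\ge2$. The proof compares two likelihoods at each vote count. It evaluates no binomial sums and does not separate odd from even groups.

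### 1.2 Related Work

**Robust Aggregation.** Arieli, Babichenko and Smorodinsky (2018) study forecast aggregation under worst-case regret, and Arieli et al. (2023) treat binary decisions. The closest work is HXK, whose proof is the only earlier one we know.

We retain three of their ideas and prove each again: pairing a structure with its mirror image, reducing to the vote count just below half, and the example above. The bound in Lemma A.1 also appears in their proof, where it is derived for three-signal structures. The monotonicity used in Lemma A.2 is asserted there, and we supply the calculation. Their three-signal representation is of independent interest, but we neither use nor reprove it.

**Quantal Response and Concavity.** Bounding an average over posteriors by a concave function is standard in Bayesian persuasion (Kamenica and Gentzkow, 2011). Feng, Ho and Tang (2024) use the S-shape of the logit curve to find optimal signals for a quantal response receiver. Our argument conditions on the state and takes the reporting probability as its variable, which makes the relevant function concave everywhere.

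**The Logarithmic Mean.** The logarithmic mean (Carlson, 1972), its concavity and its integral formula are classical. For the formula, see Furuichi and Yanagi (2014, equation (1)). We verify what we need in Appendix A.1.

## 2 Model Setup

We use the model of HXK. A state $\omega\in\{0,1\}$ has prior $\mu=\Pr[\omega=1]$. Experts $1,\dots,n$ observe signals $S_1,\dots,S_n$ that are i.i.d. given $\omega$. The joint law $\theta$ of the state and the signals is a *signal structure*, and $\Theta^{ciid}$ is the set of all of them.

The prior is part of $\theta$ and varies over $\Theta^{ciid}$. HXK describe the prior as known, but their proof also lets it vary, since it pairs $\mu$ with $1-\mu$. The theorem requires this reading: with $\mu$ fixed at $0$, always guessing $0$ would beat majority voting.

An expert with posterior $p=\Pr[\omega=1\mid S_i]$ reports $X_i=1$ with probability
$$\psi_\lambda(p)=\frac1{1+e^{2\lambda(1-2p)}},$$
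and reports $X_i=0$ otherwise, using independent randomness (McKelvey and Palfrey, 1995). The rationality level $\lambda\ge0$ is finite unless stated otherwise. Perfect rationality is the pointwise limit $\psi_\infty$.

The law of $(\omega,X_1,\dots,X_n)$ is the *report structure* $\hat\theta=\mathrm{rep}(\theta,\psi_\lambda)$. Let $\hat\Theta^{ciid}_\lambda$ be the set of these laws, and write
$$q_w=\Pr[X_i=1\mid\omega=w],\qquad w\in\{0,1\}.$$
If state $w$ has probability zero, we set $q_w=1/2$.

### 2.1 Decision Aggregation

An aggregator $f:\{0,\dots,n\}\to[0,1]$ sees $X=\sum_iX_i$ and guesses $1$ with probability $f(X)$. A correct guess pays $1$ and a wrong guess pays $-1$. Put $\beta_x(q)=q^x(1-q)^{n-x}$ and
$$c_x=\Pr[\omega=1,X=x]-\Pr[\omega=0,X=x]=\binom nx\bigl(\mu\beta_x(q_1)-(1-\mu)\beta_x(q_0)\bigr).$$
The utility of $f$, and its regret against the best aggregator for $\hat\theta$, are
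$$U(f,\hat\theta)=\sum_{x=0}^n(2f(x)-1)c_x,\qquad R(f,\hat\theta)=\sum_{x=0}^n|c_x|-U(f,\hat\theta).$$
Majority voting $f^{maj}(x)$ equals $0$, $1/2$ or $1$ according as $x<n/2$, $x=n/2$ or $x>n/2$.

## 3 Theoretical Results

Let $k=\lfloor(n-1)/2\rfloor$. Call $\lambda$ *admissible* if, whenever $\psi_\lambda(0)<q_0\le q_1\le1/2$,
$$\frac{(q_1(1-q_1))^k(1-2q_1)}{\psi_\lambda(1)-q_1}\le\frac{(q_0(1-q_0))^k(1-2q_0)}{\psi_\lambda(1)-q_0}\cdot\frac{2\lambda+\ln\frac{1-q_0}{q_0}}{2\lambda-\ln\frac{1-q_0}{q_0}}.\tag{1}$$
The threshold $g(n)$ is the supremum of the admissible levels. HXK also allow $q_0=\psi_\lambda(0)$, where the last denominator vanishes and (1) imposes no constraint.

**Theorem 3.1 (Main Theorem of HXK).**

1. **Optimal Robust Aggregator.** If $\lambda\le g(n)$, then
$$\max_{\hat\theta\in\hat\Theta^{ciid}_\lambda}R(f^{maj},\hat\theta)=\min_f\max_{\hat\theta\in\hat\Theta^{ciid}_\lambda}R(f,\hat\theta).$$
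Moreover, $g(n)=\infty$ for $n\le2$.

2. **Bounded Rationality Advantage.** For $n=1$, perfect rationality maximizes the attainable utility under every signal structure. However, there are $\theta^*\in\Theta^{ciid}$ and a finite $\lambda^*$ such that
$$\max_fU(f,\mathrm{rep}(\theta^*,\psi_{\lambda^*}))>\max_fU(f,\mathrm{rep}(\theta^*,\psi_\infty))\qquad\text{for all }n\ge2,$$
$$U(f^{maj},\mathrm{rep}(\theta^*,\psi_{\lambda^*}))>\max_fU(f,\mathrm{rep}(\theta^*,\psi_\infty))\qquad\text{for all }n>2.$$

**Proof Sketch of Theorem 3.1.** Appendix A carries out three steps.

1. **Prior Odds Bound.** The only hard case is when the experts lean the same way in both states, say $q_0\le q_1<1/2$. Jensen's inequality then bounds the prior odds by an explicit quantity $M(\lambda)$, which depends on the structure only through $q_0$ and $q_1$.

2. **Optimality of Majority Voting.** Let $D_x=\beta_x-\beta_{n-x}$. For every $x<n/2$ we show that
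$$\frac\mu{1-\mu}\;\le\;M(\lambda)\;\le\;\frac{D_k(q_0)}{D_k(q_1)}\;\le\;\frac{D_x(q_0)}{D_x(q_1)}.$$
The middle inequality is a rearrangement of (1). The two ends say that majority voting is a best response to an equal mixture of the structure and its mirror image. This implies minimax optimality.

3. **Bounded Rationality Advantage.** In the opening example, every count $x\ge\max(2,n/2)$ has likelihood ratio above $3$, which overturns the prior odds of $1:3$.

## 4 Discussion and Future Work

Once the prior odds are bounded, the optimality of majority voting reduces to two monotonicity checks in one variable. The same formulas give the explicit estimate $g(n)\ge\sqrt{2/k}$ for $n\ge3$ (Remark A.3).

The numerical results of HXK indicate that majority voting can remain minimax optimal beyond $g(n)$. Our proof does not determine that larger range. It shows optimality against every mirror pair, whereas optimality against a pair of largest regret would suffice. Identifying such a pair is a natural next step.

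## A Proofs for Theoretical Results

### A.1 Prior Odds Bound

For numbers $0<q_0\le q_1<1/2$, put
$$z_w=\tfrac12\ln\frac{1-q_w}{q_w},\qquad y_w=1-2q_w=\tanh z_w.$$
Then $z_0\ge z_1>0$, and $\psi_\lambda(0)<q_0$ is equivalent to $\lambda>z_0$. Since $\psi_\lambda(1)=(1+\tanh\lambda)/2$, we may define
$$M(\lambda)=\frac{\psi_\lambda(1)-q_0}{\psi_\lambda(1)-q_1}\cdot\frac{\lambda-z_0}{\lambda+z_0}=\frac{\tanh\lambda+y_0}{\tanh\lambda+y_1}\cdot\frac{\lambda-z_0}{\lambda+z_0}.$$

**Lemma A.1 (Prior Odds Bound).** *Every report structure in $\hat\Theta^{ciid}_\lambda$ has $q_0\le q_1$. If $q_1<1/2$, then $0<\mu<1$, $\lambda>z_0$, and*
$$\frac\mu{1-\mu}\le M(\lambda).$$

*Proof.* If $\lambda=0$ or $\mu\in\{0,1\}$, then $q_0\le1/2\le q_1$ and there is nothing more to prove. Assume that $\lambda>0$ and $0<\mu<1$.

Let $P=\Pr[\omega=1\mid S_1]$ and $Q=\psi_\lambda(P)$, so that $q_w=\mathbb E[Q\mid\omega=w]$. By the definition of $P$, every bounded measurable $h$ satisfies
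$$\mathbb E[P\,h(Q)]=\mu\,\mathbb E[h(Q)\mid\omega=1],\qquad\mathbb E[(1-P)h(Q)]=(1-\mu)\,\mathbb E[h(Q)\mid\omega=0].\tag{2}$$
Since $\psi_\lambda$ is increasing, the first claim follows from
$$\mu(1-\mu)(q_1-q_0)=\mathbb E\bigl[(P-\mu)(\psi_\lambda(P)-\psi_\lambda(\mu))\bigr]\ge0.$$

Now write $b=\psi_\lambda(1)$ and define, for $0<q<1$,
$$H(q)=4\lambda\int_0^1\bigl(b(1-q)\bigr)^t\bigl((1-b)q\bigr)^{1-t}\,dt.$$
This is $4\lambda$ times the logarithmic mean of $r=b(1-q)$ and $s=(1-b)q$. It is concave in $q$, because each weighted geometric mean $(1-q)^tq^{1-t}$ is concave.

Direct integration gives $r-s=\ln(r/s)\int_0^1r^ts^{1-t}\,dt$. For $q=\psi_\lambda(p)$ we have $r-s=b-q$ and $\ln(r/s)=4\lambda(1-p)$. Hence
$$b-\psi_\lambda(p)=(1-p)\,H(\psi_\lambda(p))\qquad(0\le p\le1).\tag{3}$$
By (3), (2) and Jensen's inequality,
$$\mu(b-q_1)+(1-\mu)(b-q_0)=\mathbb E[b-Q]=(1-\mu)\,\mathbb E[H(Q)\mid\omega=0]\le(1-\mu)H(q_0).\tag{4}$$

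Suppose that $q_1<1/2$. Then $\psi_\lambda(0)\le q_0<1/2$, so $q_0=\psi_\lambda(p_0)$ with $p_0=(\lambda-z_0)/(2\lambda)\in[0,1/2)$. By (3), $H(q_0)=(b-q_0)/(1-p_0)$. Thus (4) becomes
$$\frac\mu{1-\mu}\le\frac{b-q_0}{b-q_1}\cdot\frac{p_0}{1-p_0}=M(\lambda).$$
The left side is positive, so $\lambda>z_0$. ∎

### A.2 Optimal Robust Aggregator

Recall that $D_x=\beta_x-\beta_{n-x}$. It is positive on $(0,1/2)$ for $x<n/2$, that is, for integers $x\le k$.

**Lemma A.2 (Threshold Comparison).** *Fix $0<q_0\le q_1<1/2$. If $z_0<\lambda\le g(n)$, then*
$$M(\lambda)\le\frac{D_k(q_0)}{D_k(q_1)}\le\frac{D_x(q_0)}{D_x(q_1)}\qquad(0\le x\le k).$$

*Proof.* Since $n-2k\in\{1,2\}$, we have $D_k(q)=(q(1-q))^k(1-2q)$. The first inequality is therefore a rearrangement of (1), and it holds at every admissible level above $z_0$.

The function $M$ is increasing on $(z_0,\infty)$. Indeed, $0\le y_0-y_1\le z_0$ and $\sinh\lambda\ge\lambda$ give
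$$(\ln M)'(\lambda)=\frac{2z_0}{\lambda^2-z_0^2}-\frac{y_0-y_1}{\cosh^2\lambda\,(\tanh\lambda+y_0)(\tanh\lambda+y_1)}\ge\frac{2z_0}{\lambda^2}-\frac{z_0}{\sinh^2\lambda}>0.$$
Every $\lambda\in(z_0,g(n))$ lies below an admissible level, so it satisfies the first inequality. If $g(n)$ is finite, continuity extends this to $\lambda=g(n)$.

For the second inequality, put $d=n-2x>0$. Then
$$D_x(q_w)=2\,(q_w(1-q_w))^{n/2}\sinh(dz_w).$$
The ratio $\sinh(dz_0)/\sinh(dz_1)$ has logarithmic derivative $z_0\coth(dz_0)-z_1\coth(dz_1)$ in $d$. This is nonnegative, because $t\coth t$ is increasing for $t>0$. So the ratio is smallest at the smallest $d$, which corresponds to $x=k$. ∎

*Proof of Theorem 3.1: Optimal Robust Aggregator.* Fix $\lambda\le g(n)$ and $\hat\theta\in\hat\Theta^{ciid}_\lambda$.

**Pairwise Optimality of Majority Voting.** Swap the names of the two states in the underlying signal structure, and let $\hat\theta'\in\hat\Theta^{ciid}_\lambda$ be the resulting report structure. Since $\psi_\lambda(1-p)=1-\psi_\lambda(p)$, its parameters are
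$$(\mu',q_0',q_1')=(1-\mu,\,1-q_1,\,1-q_0),\qquad c'_x=-c_{n-x}.$$
We claim that for every $x<n/2$,
$$c_x+c_x'=\binom nx\bigl(\mu D_x(q_1)-(1-\mu)D_x(q_0)\bigr)\le0.\tag{5}$$
As $q_0\le q_1$, there are three cases.

- If $q_0\le1/2\le q_1$, then $D_x(q_1)\le0\le D_x(q_0)$.
- If $q_1<1/2$, Lemmas A.1 and A.2 give $\mu/(1-\mu)\le D_x(q_0)/D_x(q_1)$.
- If $q_0>1/2$, apply the previous case to $\hat\theta'$. The sum $c_x+c'_x$ is unchanged.

This proves (5). The sum $c_x+c'_x=c_x-c_{n-x}$ changes sign under $x\mapsto n-x$, so it is nonnegative for $x>n/2$ and zero at $x=n/2$. Therefore $f^{maj}$ maximizes every term of
$$U(f,\hat\theta)+U(f,\hat\theta')=\sum_x(2f(x)-1)(c_x+c_x'),$$
and hence minimizes $R(f,\hat\theta)+R(f,\hat\theta')$.

**Minimax Optimality.** Since $c'_x=-c_{n-x}$ and $f^{maj}(n-x)=1-f^{maj}(x)$, majority voting has the same regret under $\hat\theta$ and $\hat\theta'$. So for every $f$,
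$$R(f^{maj},\hat\theta)\le\frac{R(f,\hat\theta)+R(f,\hat\theta')}2\le\sup_{\eta\in\hat\Theta^{ciid}_\lambda}R(f,\eta).$$
Taking the supremum over $\hat\theta$ shows that $f^{maj}$ is minimax optimal.

These suprema are attained. With $P$ and $Q$ as in Lemma A.1, regret is a continuous function of
$$(\mu,\ \mu q_1,\ (1-\mu)q_0)=\mathbb E\,(P,\ PQ,\ (1-P)Q).$$
Every finitely supported law on $[0,1]$ occurs as the law of $P$: take $P$ itself as the signal, with $\Pr[\omega=1\mid P]=P$. The vector above therefore ranges over the convex hull of a compact subset of $\mathbb R^3$, which is compact.

**The Case $n\le2$.** Here $k=0$. For $\lambda>0$ and $b=\psi_\lambda(1)>1/2$, the function
$$\frac{1-2q}{b-q}=2-\frac{2b-1}{b-q}$$
is nonnegative and decreasing on $[0,1/2]$. The last factor of (1) is at least $1$. So every $\lambda>0$ is admissible, and $g(n)=\infty$. ∎

**Remark A.3 (Size of the Threshold).** This remark is not used in the proof. For $n\ge3$ we have $\sqrt{2/k}\le g(n)<\infty$.

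For the lower bound, (1) is trivial when $q_1=1/2$. Otherwise, the inequalities $\frac{1-t}{1+t}\le e^{-2t}$ and $\cosh t\le e^{t^2/2}$ for $t\ge0$ give
$$M(\lambda)\le\frac{y_0}{y_1}e^{-2z_0/\lambda},\qquad\frac{D_k(q_0)}{D_k(q_1)}=\frac{y_0}{y_1}\Bigl(\frac{\cosh z_1}{\cosh z_0}\Bigr)^{2k}\ge\frac{y_0}{y_1}e^{-kz_0^2}.$$
As $z_0<\lambda$, inequality (1) holds whenever $k\lambda^2\le2$.

For finiteness, fix $q_1=1/4$ and choose $q_0<q_1$ so small that $D_k(q_0)<D_k(q_1)$. Since $M(\lambda)\to(1-q_0)/(1-q_1)>1$, inequality (1) fails for all large $\lambda$.

### A.3 Bounded Rationality Advantage

*Proof of Theorem 3.1: Bounded Rationality Advantage.*

**Single Expert Case ($n=1$).** Let $P=\Pr[\omega=1\mid S_1]$. Given the signal, the report is independent of the state. So for every $\theta$, $\lambda$ and $f$,
$$U(f,\mathrm{rep}(\theta,\psi_\lambda))=\mathbb E\bigl[(2P-1)(2f(X_1)-1)\bigr]\le\mathbb E|2P-1|=U(f^{maj},\mathrm{rep}(\theta,\psi_\infty)).$$

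**Multiple Experts ($n\ge2$).** Let $\theta^*$ have $\mu=1/4$ and binary signals with
$$\Pr[S_i=1\mid\omega=1]=1,\qquad\Pr[S_i=1\mid\omega=0]=\tfrac12.$$
The possible posteriors are $0$ and $2/5$. Perfectly rational experts always report $0$, so the best utility attainable from their reports is $|2\mu-1|=1/2$.

Take $\lambda^*=5\ln3$. Then
$$q_1=\frac1{10},\qquad q_0=\frac12\Bigl(\frac1{10}+\frac1{1+3^{10}}\Bigr)<0.051,$$
and consequently
$$\rho:=\frac{q_1(1-q_1)}{q_0(1-q_0)}>\frac{0.09}{0.051}=\frac{30}{17}>\sqrt3.$$
For every count $x\ge\max(2,n/2)$,
$$\frac{\beta_x(q_1)}{\beta_x(q_0)}=\rho^x\Bigl(\frac{1-q_0}{1-q_1}\Bigr)^{2x-n}\ge\rho^2>3=\frac{1-\mu}\mu,$$
so $c_x>0$. Since $\sum_xc_x=2\mu-1=-1/2$, every nonzero aggregator supported on these counts has
$$U(f,\mathrm{rep}(\theta^*,\psi_{\lambda^*}))=\frac12+2\sum_xf(x)c_x>\frac12.$$
For $n\ge2$, the rule that guesses $1$ exactly when $x=n$ is such an aggregator. For $n\ge3$, so is $f^{maj}$, because every integer $x\ge n/2$ is then at least $2$. ∎
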